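# Ergodicity, Relaxation and Steering of U-turn Chains in the Large-Vocabulary Random Hierarchy Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A U-turn chain repeatedly masks $k$ of the $d$ tokens of a sentence and redraws them with a diffusion model. Kang et al. studied these chains in the Random Hierarchy Model by simulations and branching estimates. We prove mixing bounds for this model with an exact denoiser. They hold with high probability over the grammar, for fixed branching factor $s$, vocabulary size $v\to\infty$, and depth much larger than $\log v$ but at most polynomial in $v$.

(i) For every fixed $k\ge s$, ergodicity has a sharp threshold at rule density $f=(sv^{s-1})^{-1/2}$. Above it the mixing time is $d^{O(\log v)}$. Below it the mixing time is at least $\exp(d^{c/\log v})$, even if a small constant fraction of the tokens is masked.

(ii) At any fixed density $0<f<1$, the chain with one mask is not ergodic and the chain with two masks is. For $2\le k\le d/v^3$ the relaxation time is $(d/k)^2d^{z+o(1)}$, where $z=2\max\{0,\log_s(1/(sf))\}$.

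(iii) At fixed density, the Metropolis-corrected two-mask chain mixes in polynomial time for every energy that is a sum of bounded terms, one per visible or latent symbol. With $k$ masks it can need $e^{\Omega(k)}$ steps.

## 1 Introduction

Local Monte Carlo methods work poorly when the target distribution is supported on a small, unknown subset of a large space. A diffusion model offers a way to move within such a subset: corrupt part of a sample, then reconstruct it. Kang, Levi, Wegner, Korchinski and Wyart [1] iterate this operation and call the result a *U-turn chain*. With a Metropolis correction it targets $P_H\propto Pe^{-H}$, where $P$ is the data law and $H$ is a bias. They ask when such chains are ergodic and how fast features at different levels of abstraction relax.

Their test case is the Random Hierarchy Model (RHM) [2], a random grammar on a tree of branching factor $s$ and depth $L$. Each of $v$ symbols has $m$ rules, so the rule density is $f=m/v^{s-1}$. For single-token moves they estimate a percolation threshold $f_{\rm per}\simeq 1/s-1/s^2$, and an inversion of the ordering of layers at $f=1/s$. For larger moves they map a non-ergodic region from finite-time simulations. They conclude that small moves stay trapped while large moves are too coarse for steering, and leave this trade-off open.

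We prove three results, for the exact denoiser, large $v$, and $\log v\ll L\le v^{O(1)}$.

1. **Ergodicity breaks at $smf=1$** for any fixed number $k\ge s$ of masks (Theorem 1). The critical density tends to zero with the vocabulary size.
2. **At fixed $f\in(0,1)$, one mask is never enough and two always are** (Theorem 2). For masking fractions up to $v^{-3}$ we find the exact exponent of the relaxation time. Measured by their slowest observables, the layers change order at $f=1/s$, as predicted in [1].
3. **At fixed $f$, small moves steer efficiently and large ones need not** (Theorem 3). Two masks sample every bounded additive bias in polynomial time. With $k$ masks, a bias toward one reference sentence can take time exponential in $k$.

The mechanism is the following. A node can switch between rules of the same symbol if several children change at once. Changing a child usually requires rewriting many tokens. However, moves inside the child's subtree can first bring it to a rare string in which one token decides its symbol. The main work is to bound the cost of these preparations, which are nested across all scales.

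### 1.1 Additional related works

**Single U-turns.** Sclocchi et al. [3, 4] found, by mean-field theory and experiments, a transition in whether one U-turn preserves the root of the RHM. Our lower bounds use related one-step recursions.

**Mixing of denoising chains.** Sana et al. [5] prove fast mixing of single-token resampling under a bounded-influence condition, and slow mixing under a margin condition. They assume strictly positive conditionals, which the RHM does not have. Chen, Liu and Yang [6] bound the spectral gap of Gaussian forward–backward chains for Poincaré measures and their mixtures. We know of no earlier proof of a mixing bound for U-turn chains in the RHM.

**Dynamics on trees.** Mixing is well studied when internal spins can be updated directly [7, 8]. Here only leaves are masked, and the latent symbols are functions of the leaves. We borrow the level-by-level decomposition of variance used in [8]. Splitting a chain into motion within and between classes is also standard [9]. Applied at each level, it loses a factor that grows with the level, and Proposition 2 replaces it with an additive recursion. The distance-doubling argument in Appendix A.2 is the classical one for concatenated codes [10].

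## 2 General Formalism

### 2.1 The Random Hierarchy Model

The tree has levels $0$ (leaves) to $L$ (root) and $d=s^L$ leaves. Each node carries a symbol in $[v]$. At each level $\ell\ge1$, each symbol $b$ has a set $R(b)\subset[v]^s$ of $m$ rules. The $vm$ rules of a level are drawn uniformly without replacement, independently across levels.

The root symbol is uniform, and each node generates its children by a uniformly chosen rule of its symbol. Write $x_\ell$ for the string at level $\ell$. Since the sets $R(b)$ are disjoint, $x_\ell$ determines $x_{\ell+1}$. The law $P$ of the sentence $x=x_0$ is uniform on the valid sentences.

Throughout, $s\ge2$ and $K$ are fixed, $v\to\infty$, and $L\le v^K$. "Fixed $f$" means $m=\lfloor fv^{s-1}\rfloor$. Constants $c,C>0$ depend only on the fixed parameters and may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $v^{-\omega(1)}$. Union bounds over $v^{O(1)}$ such events are implicit.

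### 2.2 U-turn chains

Let $S$ be a uniform $k$-subset of $[d]$ and put $\rho=k/d$. A U-turn redraws $x$ from $P$ conditioned on the tokens outside $S$. If $Q_S$ is conditional expectation given those tokens, the transition operator and Dirichlet form are
$$U=\mathbb E_SQ_S,\qquad \mathcal E(F)=\mathbb E_S\|F-Q_SF\|^2 .$$
Thus $U$ is reversible and positive semidefinite. We call the chain *ergodic* if it is irreducible on the valid sentences.

The relaxation time $t_{\rm rel}$ is the least constant with $\operatorname{Var}F\le t_{\rm rel}\,\mathcal E(F)$ for all $F$. The mixing time $t_{\rm mix}$ is the time needed to reach total variation distance $1/4$ from the worst start. For a positive semidefinite reversible chain with stationary law $\pi$ [11, Ch. 12],
$$t_{\rm mix}\le\lceil t_{\rm rel}\log(4/\min\pi)\rceil .\tag{1}$$

### 2.3 Observables at different levels

Let $E_\ell F=\mathbb E[F\mid x_\ell]$, $E_{L+1}F=\mathbb EF$ and $\Delta_\ell=E_\ell-E_{\ell+1}$. The $\Delta_\ell$ are mutually orthogonal projections. The range of $\Delta_\ell$ consists of the functions of level $\ell$ that are uncorrelated with all functions of higher levels.

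The *relaxation time of layer $\ell$* is the least $\tau_\ell$ such that
$$\|\Delta_\ell F\|^2\le\tau_\ell\,\mathcal E(F)\quad\text{for all }F.$$
For an ergodic chain and centered $G$, we have $\sum_{n\ge0}\langle G,U^nG\rangle=\sup_F\langle G,F\rangle^2/\mathcal E(F)$. So $\tau_\ell$ is the largest integrated autocorrelation time in the range of $\Delta_\ell$. Also
$$\max_\ell\tau_\ell\le t_{\rm rel}\le\sum_\ell\tau_\ell.\tag{2}$$

### 2.4 Energy-modified sampling

An energy is *$B$-additive* if $H(x)=\sum_uH_u(\text{symbol at }u)$ with $|H_u|\le B$, where $u$ ranges over all nodes. It is a *token energy* if only leaves contribute. Such energies can vary by order $d$, so $P_H$ can be nearly singular with respect to $P$.

The *steered chain* of [1] proposes $x'\sim U(x,\cdot)$ and accepts with probability $\min\{1,e^{H(x)-H(x')}\}$. It is reversible for $P_H$.

## 3 Ergodicity and mixing in the Random Hierarchy Model

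Each theorem holds with probability tending to one over the grammar, simultaneously for all the stated $k$, $\ell$ and $H$.

### 3.1 Ergodicity breaks at a vanishing rule density

Put
$$\lambda=smf=\frac{sm^2}{v^{s-1}}.$$
For two given symbols, this is asymptotically the mean number of pairs of their rules that differ in one coordinate.

**Theorem 1.** Fix $\varepsilon\in(0,1)$.

(a) If $\lambda\ge1+\varepsilon$, then for every $k\ge s$ the chain is ergodic and $t_{\rm mix}\le d^{\,C\log v}$.

(b) If $\lambda\le1-\varepsilon$ and $L\ge C\log v$, the chain is not ergodic for $k\le d^{\,c/\log v}$. Moreover, there is a constant $\rho_0>0$ such that $t_{\rm mix}\ge\exp(d^{\,c/\log v})$ for every $k\le\rho_0d$.

In terms of depth, the two bounds are $\exp(O(L\log v))$ and $\exp\exp(\Omega(L/\log v))$. They separate once $L\gg\log v\log\log v$.

### 3.2 Two masks restore ergodicity at every fixed density

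**Theorem 2.** Fix $f\in(0,1)$ and $\delta>0$, and let $\beta=1/(sf)$.

(a) If $k=1$ and $L\ge C\log v$, the chain is not ergodic. Each communicating class has mass at most $\exp(-d\,e^{-v^C})$.

(b) For every $k\ge2$ and $0\le\ell\le L$,
$$\tau_\ell\le v^C\Big[1+\rho^{-2}\big(\beta\max\{1,\beta\}+\delta\big)^\ell\Big].$$

(c) If $L\ge C\log v$, then $\tau_0\ge v^{-C}\rho^{-2}$. If also $sf<1$ and $\rho\le v^{-3}$, then
$$\tau_\ell\ge v^{-C}\rho^{-2}(sf+\delta)^{-2\ell}\qquad\text{for }\ell\le L-C\log v .$$

By (2), if $L/\log v\to\infty$ and $2\le k\le d/v^3$, then
$$\boxed{\;t_{\rm rel}=\rho^{-2}\,d^{\,z+o(1)},\qquad z=2\max\Big\{0,\ \log_s\frac1{sf}\Big\}.\;}$$

In this range of $k$, the ordering of layers changes at $f=1/s$. For $f<1/s$ and $\ell\le L-C\log v$, the ratio $\tau_\ell/\tau_0$ grows at exponential rate $(sf)^{-2}$ per level, up to $\delta$ and powers of $v$. For $f>1/s$ it is at most $v^C[\rho^2+(\beta+\delta)^\ell]$, which is small for high layers and sufficiently small $\rho$.

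In stationarity, the layer overlaps measured in [1] exceed their independent-sample values by at most $e^{-n/t_{\rm rel}}$ after $n$ steps. So for fixed $f$, large $v$ and $k\ge2$, every plateau ends after polynomially many steps.

For $k=1$, part (a) rules out a macroscopic component once $L$ exceeds a large power of $v$, even above $f_{\rm per}$. The cause is rare frozen phrases. This does not exclude a transition in the mobility of typical phrases, which is what the estimate in [1] addresses.

### 3.3 Small U-turns steer efficiently

**Theorem 3.** Fix $f\in(0,1)$ and $B\ge1$.

(a) For every $B$-additive energy and every $k\ge2$, the steered chain satisfies
$$t_{\rm mix}\le e^{2\omega}(vd)^C .$$
Here $\omega$ is the largest change of $H$ between valid sentences that differ in at most $k$ tokens. Always $\omega\le2Bk(L+1)$, and $\omega\le2Bk$ for token energies.

(b) For every $k$ there is a valid sentence $x^*$ such that the Hamming distance to $x^*$, used as a token energy, gives $t_{\rm mix}\ge e^{ck}/4$.

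Thus two masks always give polynomial mixing. For $L\ge C\log v$, the worst-case mixing time over token energies is polynomial in $vd$ exactly when $2\le k=O(\log(vd))$.

The proofs of Theorems 2(b) and 3(a) use only the single-level properties in Lemma 2. They therefore also hold at fixed large $v$ and unlimited depth if one typical rule set is used at every level.

## 4 A recursion for layer-wise relaxation times

All the upper bounds follow from two deterministic propositions. The appendices verify their hypotheses and prove the lower bounds.

### 4.1 Reduction to one node

To cover steering, let a node $u$ with symbol $b$ choose rule $r\in R(b)$ with an arbitrary probability $p_u(r\mid b)>0$. Add a virtual node at level $L+1$, with one symbol and $v$ rules of length one, which chooses the root.

Let $\mu_{u,b}$ be the law of the token string generated from $b$ at $u$. Norms and the operators $Q_S,E_j,\Delta_j$ refer to the law under consideration, as does $\mathcal E$. The mask remains a uniform $k$-subset of all $d$ positions.

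Let $T_\ell$ be the least constant such that $\operatorname{Var}(E_\ell F)\le T_\ell\,\mathcal E(F)$ under every $\mu_{u,b}$ with $u$ at level $\ell+1$.

**Proposition 1.** Under any $\mu_{u,b}$ with $u$ above level $j$, we have $\|\Delta_jF\|^2\le T_j\,\mathcal E(F)$. In particular, $\tau_j\le T_j$.

**Proof.** Conditioning on $x_{j+1}$ preserves the left side on average and can only decrease $\mathcal E(F)$ on average. We may therefore assume a product law, whose coordinates $y_1,y_2,\dots$ are the strings below the nodes of level $j+1$. Put
$$F_i=\mathbb E[F\mid y_{\le i}]-\mathbb E[F\mid y_{<i}].$$
Both $E_j=\prod_iE_j^{(i)}$ and $Q_S=\prod_iQ_S^{(i)}$ are products of one-coordinate projections, and these commute with averaging over any coordinate. Hence the functions $E_jF_i$ are mutually orthogonal, and so are the functions $(1-Q_S)F_i$. Since $F_i$ has mean zero in $y_i$,
$$\|\Delta_jF\|^2\le\sum_i\|E_j^{(i)}F_i\|^2\le T_j\sum_i\mathbb E_S\|(1-Q_S^{(i)})F_i\|^2\le T_j\sum_i\mathbb E_S\|(1-Q_S)F_i\|^2=T_j\,\mathcal E(F).\qquad\square$$

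### 4.2 Changing a symbol with one token

A *link* from $b$ to $b'\ne b$ is a pair $(r,r')\in R(b)\times R(b')$ differing in exactly one coordinate $i$. Its *child pair* is $(r_i,r_i')$. A *cascade* is a sequence of links at successively lower levels, each joining the child pair of the previous one.

Let $G_0$ be the complete graph on $[v]$. For $\ell\ge1$, join $b$ and $b'$ in $G_\ell$ if some link between them has its child pair in $G_{\ell-1}$. For each edge, choose a nonempty set $\mathcal L(b,b')$ of such links, with $\mathcal L(b',b)$ its reverse.

The *gate* from $b$ to $b'$ at a node $u$ is a random pair of strings that differ in one token. At a leaf it is $(b,b')$. At an internal node, draw $(r,r')$ uniformly from $\mathcal L(b,b')$. Use the gate from $r_i$ to $r_i'$ at the differing child. Generate each other child's string from its usual law, and use it in both members of the pair.

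Let $g^{bb'}$ be the density of the first string with respect to $\mu_{u,b}$, and set $g^{bb}=1$. If $x$ has top rule $r$ and substring $x^{(i)}$ below child $i$, then
$$g^{bb'}(x)=\frac1{|\mathcal L(b,b')|\,p_u(r\mid b)}\sum_{r':\,(r,r')\in\mathcal L(b,b')}g^{r_ir_i'}(x^{(i)}),\tag{3}$$
where $i$ is the coordinate at which $r'$ differs from $r$. We also split $g^{bb'}=\sum_qg_q^{bb'}$ according to the position $q$ of the changed token.

### 4.3 Changing a rule

Fix a node at level $\ell+1$ and its symbol. Let $p$ be its rule distribution and $p_*=\min p$. Let $\mathcal A$ be a symmetric set of ordered pairs of distinct rules of this symbol. Assume that each pair differs in at most $t\le k$ coordinates, and that each differing pair of coordinates is an edge of $G_\ell$.

For $(r,r')\in\mathcal A$ define $g^{rr'}=\prod_ig^{r_ir_i'}(x^{(i)})$. This is a density with respect to the law conditioned on top rule $r$.

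**Proposition 2.** Suppose that:

- $\operatorname{Var}_p\varphi\le\kappa\,p_*\sum_{(r,r')\in\mathcal A}(\varphi_r-\varphi_{r'})^2$ for every $\varphi$;
- $\|g\|^2+\rho^{-1}\sum_q\|g_q\|^2\le\Xi$ for every gate density $g$ at level $\ell$;
- for each $r$ and $j<\ell$, the Gram matrix of $\{\Delta_jg^{rr'}:(r,r')\in\mathcal A\}$ has operator norm at most $\Lambda_j$.

Then for every $F$,
$$\sqrt{\operatorname{Var}(E_\ell F)}\le\Big(e^t\sqrt{2\kappa|\mathcal A|}\;\Xi^{t/2}+2\sum_{j<\ell}\sqrt{\kappa\Lambda_jT_j}\Big)\sqrt{\mathcal E(F)}.\tag{4}$$

**Proof.** Let $F_r$ be the restriction of $F$ to top rule $r$, and let $\varphi_r$ be its mean. For $(r,r')\in\mathcal A$, draw independent gates at the $n\le t$ differing children and common strings at the others. This gives strings $y,y'$ that differ on a set $J$ of $n$ positions. Since $g^{rr'}-1=\sum_{j<\ell}\Delta_jg^{rr'}$,
$$\varphi_r-\varphi_{r'}=\mathbb E[F(y)-F(y')]-\sum_{j<\ell}\langle\Delta_jg^{rr'},F_r\rangle+\sum_{j<\ell}\langle\Delta_jg^{r'r},F_{r'}\rangle.\tag{5}$$

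*The first term.* Let $\pi_a$ be the probability that $a$ given positions are masked. Then $\pi_a\le\rho^a$ for all $a$, and $\pi_n\ge\rho^nn!/n^n\ge(\rho/e)^n$ because $n\le k$. For each $S$, let $\psi_S$ be the density with respect to $\mu_{u,b}$ of the signed measure
$$\pi_n^{-1}\big[\mathbb P(y\in\cdot\,,J\subset S)-\mathbb P(y'\in\cdot\,,J\subset S)\big].$$
When $J\subset S$, the two strings agree outside $S$. Hence $Q_S\psi_S=0$, and
$$\mathbb E[F(y)-F(y')]=\mathbb E_S\langle\psi_S,F-Q_SF\rangle .$$
On top rule $r$ we have $\psi_S=(p(r)\pi_n)^{-1}\prod_i\sum_{q\in S}g_q^{r_ir_i'}$, with the product over differing children. Expanding the square shows that this part contributes to $\mathbb E_S\|\psi_S\|^2$ at most
$$\frac{e^{2n}}{p_*}\prod_i\Big(\|g^{r_ir_i'}\|^2+\rho^{-1}\sum_q\|g_q^{r_ir_i'}\|^2\Big)\le\frac{e^{2t}\,\Xi^t}{p_*}.$$
The same holds on top rule $r'$. By Cauchy–Schwarz, the square of the first term of (5) is at most $2e^{2t}\Xi^t\mathcal E(F)/p_*$.

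*The other terms.* The Gram bound and Proposition 1 give
$$p_*\sum_{(r,r')\in\mathcal A}\langle\Delta_jg^{rr'},F_r\rangle^2\le\Lambda_j\sum_rp(r)\|\Delta_jF_r\|^2=\Lambda_j\|\Delta_jF\|^2\le\Lambda_jT_j\,\mathcal E(F).$$
By symmetry of $\mathcal A$, the reversed terms obey the same bound. Apply the triangle inequality in $\ell^2(\mathcal A)$ to (5), and then the first hypothesis. $\square$

## 5 Conclusion

In the large-vocabulary RHM, the threshold for ergodicity differs from the threshold for layer ordering. With a fixed number $k\ge s$ of masks, ergodicity depends on whether *some* sentences allow one token to change a high-level symbol, which is governed by $smf$. The ordering of layers depends on whether *typical* sentences allow this, which is governed by $sf$. At fixed $f<1/s$, the chain has to wait for rare sentences, but the wait is polynomial, with or without a bounded additive bias.

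**Future directions.** It remains to determine the exponent at masking fractions above $v^{-3}$, the behavior in the window $\lambda=1+o(1)$, and the ergodicity threshold for $2\le k<s$. The mobility of typical phrases under one mask also remains open.

**Limitations.** The denoiser is exact and the results are asymptotic in $v$, so they make no claim about simulations at a particular small vocabulary. The times $\tau_\ell$ describe the slowest observable of each layer, and the mean overlap may decay sooner. Theorem 3 does not cover arbitrary energies.

## References

[1] H. Kang, N. I. Levi, C. E. Wegner, D. J. Korchinski, M. Wyart. Sampling data with chains of forward-backward diffusion steps. arXiv:2605.27006, 2026.

[2] F. Cagnetta, L. Petrini, U. M. Tomasini, A. Favero, M. Wyart. How deep neural networks learn compositional data: the Random Hierarchy Model. *Phys. Rev. X* 14, 2024.

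[3] A. Sclocchi, A. Favero, M. Wyart. A phase transition in diffusion models reveals the hierarchical nature of data. *PNAS* 122, 2025.

[4] A. Sclocchi, A. Favero, N. I. Levi, M. Wyart. Probing the latent hierarchical structure of data via diffusion models. arXiv:2410.13770, 2024.

[5] S. Sana, S. Wolf, N. Mehta, A. Shah, A. Shaikh, J. Goodman, L. Levine. Mixing times of Glauber dynamics on masked language models. arXiv:2605.16378, 2026.

[6] H. Chen, S. Liu, J. Yang. Markov chain Monte Carlo with diffusion paths. arXiv:2607.11631, 2026.

[7] N. Berger, C. Kenyon, E. Mossel, Y. Peres. Glauber dynamics on trees and hyperbolic graphs. *Probab. Theory Relat. Fields* 131, 2005.

[8] F. Martinelli, A. Sinclair, D. Weitz. Glauber dynamics on trees: boundary conditions and mixing time. *Commun. Math. Phys.* 250, 2004.

[9] M. Jerrum, J.-B. Son, P. Tetali, E. Vigoda. Elementary bounds on Poincaré and log-Sobolev constants for decomposable Markov chains. *Ann. Appl. Probab.* 14, 2004.

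[10] G. D. Forney. *Concatenated Codes.* MIT Press, 1966.

[11] D. A. Levin, Y. Peres. *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.

[12] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

## Appendix A. The ergodicity threshold

In all appendices, $M=\lceil\log^2v\rceil$ and $\eta=v^{-1/3}$. A *line* in $[v]^s$ is obtained by fixing all but one coordinate, and a *plane* by fixing all but two. Chernoff and Hoeffding bounds apply to sampling without replacement [12]. In particular, for any $m$, w.o.p. each line contains at most $M$ rules of any one symbol, since the mean number is $f\le1$.

### A.1 Proof of Theorem 1(a)

**Lemma 1.** If $\lambda\ge1+\varepsilon$, then w.o.p. any two vertices of any $G_\ell$ have at least $cv$ common neighbors.

**Proof.** Fix $\xi\in(0,1/2)$ with $1-e^{-(1+\varepsilon/2)\xi}>\xi$, and let
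$$m_0=\Big\lceil\sqrt{(1+\varepsilon)v^{s-1}/s}\,\Big\rceil\le m.$$
Condition on the rules up to level $\ell$. Suppose that $G_\ell$ has minimum degree at least $\xi v$, as $G_0$ does. We show that w.o.p. $G_{\ell+1}$ has both this property and the asserted one.

Select $\lceil\xi v\rceil$ neighbors of each vertex of $G_\ell$. Each tuple then has $s\lceil\xi v\rceil$ *modifications*, obtained by replacing one coordinate by a selected neighbor. Reveal $m_0$ rules of a symbol $b$ in turn. Any tuple is a modification of at most $sv$ tuples. So the conditional mean number of repeated modifications contributed by each new rule is at most $s^2m_0v^2/(v^s-m_0)=o(v)$.

By Azuma's inequality and $m_0\ge\sqrt{v/s}$, w.o.p. we obtain a set $W(b)$ of $w=(1-o(1))sm_0\xi v$ distinct modifications. We may take the same $w$ for every $b$. Any other symbol with a rule in $W(b)$ is adjacent to $b$ in $G_{\ell+1}$.

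*Degrees.* For each $b'\ne b$ in turn, reveal up to $m_0$ rules, stopping at the first one in $W(b)$. At most $v+m_0=o(w)$ revealed rules ever lie in $W(b)$. Each $b'$ therefore succeeds with conditional probability at least
$$1-\exp\big(-(1-o(1))m_0w/v^s\big)\ge1-e^{-(1+\varepsilon/2)\xi}.$$
By Chernoff's bound, $b$ has degree at least $\xi v$ w.o.p.

*Common neighbors.* Start afresh and construct $W(b)$ and $W(b'')$. For each remaining symbol run two rounds. In each round reveal up to $\lfloor m_0/2\rfloor$ rules, stopping at the first one in $W(b)\cup W(b'')$. Again only $o(w)$ points of this union are ever used. Each round hits the union with probability at least $c$, and a hit lies in a prescribed one of the two sets with probability at least $1/3$. Each symbol is thus a common neighbor with conditional probability at least $c^2/9$. Chernoff's bound finishes the proof. $\square$

Take each $\mathcal L(b,b')$ to be a single link. Let $\mathcal A$ contain all pairs of distinct rules of a symbol whose coordinates are equal or adjacent in $G_\ell$, and take $t=s$.

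Given two rules, Lemma 1 shows that a fraction at least $c^s$ of all tuples is adjacent to both in every coordinate. W.o.p. one of the other $m-2$ rules is such a tuple, so $\mathcal A$ is connected. At the virtual node, $\mathcal A$ is $G_L$, which is also connected. Cauchy–Schwarz along a path shows that $\kappa$ can be taken to be the squared number of rules.

By (3), $\|E_jg\|^2=m^{\ell-j}$ for a gate at level $\ell$. So we may take $\Xi=2m^\ell/\rho$. Bounding a Gram matrix by its trace gives $\Lambda_j\le v^sm^{s(\ell-j)}$.

By Proposition 2, the numbers $a_\ell=\sqrt{T_\ell}\,(\rho/m^\ell)^{s/2}$ satisfy
$$a_\ell\le v^C\Big(1+\sum_{j<\ell}a_j\Big),$$
so $a_\ell\le(1+v^C)^{\ell+1}$. Since $1/\rho\le s^L$, every $T_\ell$ is at most $v^{CL}$. Proposition 1, (2) and (1), with $\min P\ge v^{-d}$, prove the claim. $\square$

### A.2 Proof of Theorem 1(b)

Call a node *ambiguous* if some string generated from a different symbol agrees with the current sentence on all unmasked leaves below that node. Call such a string a *witness*. Only ambiguous nodes can change symbol in a U-turn.

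Let $\alpha_j$ be the probability that a node of level $j$ is ambiguous, maximized over its given symbol, when tokens are masked independently with probability $\rho$. Then $\alpha_0=\rho$. A binomial variable with integer mean $k$ is at least $k$ with probability at least $1/2$. Hence any event that is increasing in the mask is at most twice as likely with exactly $k$ masks as with independent masks.

Consider a witness for a node at level $j+h$. Its parse differs from the current one at one or more nodes of level $j$, and all of these are ambiguous. If there is exactly one, the two parses contain a cascade of length $h$. A given cascade prescribes $h$ rules of the current parse, an event of probability $m^{-h}$. Given $x_j$, the ambiguities at level $j$ are independent. Therefore
$$\alpha_{j+h}\le s^{2h}\alpha_j^2+m^{-h}N_{j,h}\,\alpha_j,\tag{6}$$
where $N_{j,h}$ is the largest number of cascades of length $h$ starting from one symbol of level $j+h$.

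*Long cascades do not exist.* The mean number of links from one given symbol to another is $m^2s(v-1)/(v^s-1)\le\lambda$. Levels are independent, so the mean number of cascades of length $h$ in the whole grammar is at most $Lv^2\lambda^h$.

If $m\ge v^{1/4}$, choose $h=\lceil(K+3)\varepsilon^{-1}\log v\rceil$. Otherwise $\lambda\le sv^{-1/2}$, and we choose $h=\lceil2K\rceil+7$. In both cases there is no cascade of length $h$, with probability at least $1-1/v$. On that event:

- sentences with different roots differ in at least $2^{\lfloor L/h\rfloor}$ tokens;
- $s^{2h}\alpha_{j+h}\le(s^{2h}\alpha_j)^2$ for all $j\le L-h$.

*Starting the recursion.* We claim that $s^{2h}\alpha_{j_0}\le1/e$ for some $j_0\le C\log v$, whenever $\rho\le\rho_0$. If $m<v^{1/4}$, then $h$ is constant, and we take $j_0=0$ and $\rho_0\le s^{-2h}/e$.

Suppose $m\ge v^{1/4}$. Given $R(b)$, the mean number of rules of $b'$ at distance one from $R(b)$ is at most $2$. W.o.p. there are at most $M$ of them, and hence at most $sM^2$ links between any two symbols. So $N_{j,5}\le v(sM^2)^5=o(m^5)$. If $\rho_0\le s^{-10}/4$, then (6) with five levels gives $\alpha_{5n}\le2^{-n}\rho_0$. This proves the claim.

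*Conclusion.* Let $n=\lfloor(L-j_0)/h\rfloor$. For $L\ge C\log v$ we have $n\ge\max\{3,cL/\log v\}$. The distance bound shows that the chain is not ergodic for $k\le2^{n/2}$.

An ambiguous root has an ambiguous descendant among the at most $s^h$ nodes of level $j_0+nh$. So $\alpha_L\le\exp(-2^n)$, and in stationarity the root changes with probability at most $2\exp(-2^n)$ per step. By time $t_{\rm mix}$ it must have changed with probability at least $3/4-1/v\ge1/4$. Hence
$$t_{\rm mix}\ge\tfrac18\exp(2^n)\ge\exp(2^{n/2}).$$
Finally, $2^{n/2}\ge d^{\,c/\log v}$. $\square$

## Appendix B. Rule statistics at fixed density

From now on $f\in(0,1)$ is fixed. For any tuple $r$, let $n_i(r,b)$ count the rules of $b$ that differ from $r$ exactly in coordinate $i$. Put $n(r,b)=\sum_in_i(r,b)$.

**Lemma 2.** W.o.p. the following hold at every level, for all distinct symbols $b,b',b''$ and all coordinates $i,i'$.

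**(R1)** Each line contains at most $M$ rules of $b$, and each plane at most $2v$.

**(R2)** Averaging over $r\in R(b)$,
$$\operatorname{avg}n_i(r,b')=f+O(\eta),\qquad\operatorname{avg}n_i(r,b')\,n_{i'}(r,b'')=f^2+O(\eta),\qquad\operatorname{avg}n_i(r,b')^2\le C .$$

**(R3)** For any tuples $r,r'$, there are at least $cv$ values $y\in[v]$ such that each of the lines
$$(y,r_2',\dots,r_{a-1}',\,*\,,r_{a+1},\dots,r_s),\qquad2\le a\le s,$$
contains a rule of $b$.

**(R4)** For all functions $\phi_0,\dots,\phi_s:[v]\to[0,1]$,
$$\Big|\frac1{vm}\sum_{a\in[v]}\phi_0(a)\sum_{r\in R(a)}\prod_{i=1}^s\phi_i(r_i)-\prod_{i=0}^s\operatorname{avg}\phi_i\Big|\le Cv^{-1/2}.$$

**(R5)** At least $cm$ rules of $b$ share their line in direction $i$ with another rule of $b$.

**Proof.** (R1) follows from Chernoff's bound.

(R2) Condition on $R(b')$ and $R(b'')$ satisfying (R1). The three functions are bounded by $M^2$. The set $R(b)$ is a sample of size $m\ge cv$ from all but a fraction $O(1/v)$ of the tuples. By Hoeffding's inequality, it suffices to prove the estimates for averages over all $r\in[v]^s$.

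The first such average is $m(v-1)/v^s$. The second equals
$$\frac{m}{v^{s-1}}\operatorname*{avg}_{y\in R(b'')}\chi(y),\qquad\chi(y)=\frac1v\sum_rn_i(r,b'),$$
where $r$ ranges over the tuples differing from $y$ exactly in coordinate $i'$. We have $0\le\chi\le M$, and $\chi$ has mean $f+O(1/v)$ over all tuples. Apply Hoeffding's inequality to $R(b'')$, given $R(b')$.

The third average is at most $v^{1-s}(m+2N)$, where $N$ counts pairs of rules of $b'$ on a common line in direction $i$. Each newly revealed rule adds at most $2$ to $N$ in conditional mean. Azuma's inequality for the increments truncated at $M$, together with (R1), gives $N\le3m$.

(R3) For each $y\le fv/(4s)$, inspect its $s-1$ lines in turn, each until a rule of $b$ is found on it. Fewer than $m/2$ rules of $b$ are found in total. So each new tuple is a rule of $b$ with conditional probability at least $m/(2v^s)\ge c/v$. Each line has at least $v-s$ uninspected tuples when its turn comes. Every $y$ therefore succeeds with conditional probability at least $c$, and Chernoff's bound applies.

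(R4) By multilinearity it suffices to treat indicator functions. The sum is then a hypergeometric count with at most $vm$ draws. A deviation $Cv^{-1/2}$ has probability at most $2e^{-2C^2m}$. For large $C$ this outweighs the $2^{(s+1)v}$ choices of indicators.

(R5) If the first $\lfloor m/2\rfloor$ rules occupy fewer than $m/4$ lines in direction $i$, we are done. Otherwise each later rule falls on an occupied line with conditional probability at least $(mv/4-m)/v^s\ge f/5$. Apply Chernoff's bound. $\square$

By (R2), every $G_\ell$ is complete. We now take $\mathcal L(b,b')$ to be the set of all links, so that
$$\beta_{bb'}:=m/|\mathcal L(b,b')|=\beta+O(\eta).$$
We take $\mathcal A$ to be all pairs of rules of a symbol at Hamming distance one or two, with $t=2$. By (R1), each rule has at most $Cv$ neighbors.

**Lemma 3.** If the rule probabilities are within a constant factor of uniform, the first hypothesis of Proposition 2 holds with $\kappa=C/v$.

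**Proof.** At the virtual node the graph is complete and the claim is immediate. Elsewhere we use the path method [11, Ch. 13].

For $r,r'\in R(b)$ and each $y$ from (R3), choose a rule $z_a$ on the $a$-th line. Then $r,z_2,\dots,z_s,r'$ is a path whose steps change at most two coordinates.

The step $(z_a,z_{a+1})$ determines $y$, the coordinates $r_{a+1},\dots,r_s$, and the coordinates $r'_2,\dots,r'_a$. By the plane bound, it is used in this position by at most $2v^{a-1}\cdot2v^{s-a}\le Cm$ paths. The first and last steps determine $y$ and one endpoint, so each is used by at most $m$ paths. Cauchy–Schwarz along the paths, averaged over $y$, gives
$$\sum_{r,r'}(\varphi_r-\varphi_{r'})^2\le\frac{Cm}v\sum_{(r,r')\in\mathcal A}(\varphi_r-\varphi_{r'})^2 .$$
Multiply by $C/m^2$. $\square$

## Appendix C. Relaxation at fixed density

### C.1 Proof of Theorem 2(b)

The exact exponent comes from the fact that gates toward different symbols are nearly orthogonal. Fix $\gamma>\beta$ with $\gamma\ne1$, and put $\zeta=\gamma\max\{1,\gamma\}$.

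**One gate.** Fix $j$. For gates at level $\ell>j$, define
$$D_\ell=\max\|\Delta_jg^{bb'}\|^2,\qquad D'_\ell=\max_{b'\ne b''}|\langle\Delta_jg^{bb'},\Delta_jg^{bb''}\rangle| .$$
At level $j+1$, (3) gives $\Delta_jg^{bb'}=\beta_{bb'}\,n(r,b')-1$. By (R2), $D_{j+1}\le C$ and $D'_{j+1}\le C\eta$.

At higher levels, the contributions of different children are independent and centered given $r$. Hence
$$\langle\Delta_jg^{bb'},\Delta_jg^{bb''}\rangle=\beta_{bb'}\beta_{bb''}\operatorname*{avg}_{r\in R(b)}\sum_i\sum_{r',r''}\langle\Delta_jg^{r_ir_i'},\Delta_jg^{r_ir_i''}\rangle,\tag{7}$$
where $r'\in R(b')$ and $r''\in R(b'')$ both differ from $r$ exactly in coordinate $i$. Here $r_i'=r_i''$ only if $r'=r''$, which forces $b'=b''$. By (R2),
$$D'_{\ell+1}\le(\beta^2sf^2+o(1))D'_\ell\le\beta D'_\ell,\qquad D_{\ell+1}\le(\beta+o(1))D_\ell+CD'_\ell .$$
We used $\beta^2sf^2=1/s<\beta$. The errors are uniform in $\ell$, so
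$$D_\ell\le C\gamma^{\ell-j},\qquad D'_\ell\le C\eta\,\gamma^{\ell-j}.\tag{8}$$

The quantities $\sum_q\langle g_q^{bb'},g_q^{bb''}\rangle$ obey the same identity (7), starting from the value $1$ at level $0$. Thus $\sum_q\|g_q\|^2\le C\gamma^\ell$. Summing (8) over $j$ gives $\|g\|^2\le C\max\{1,\gamma\}^\ell$. We may therefore take $\Xi=C(1+\gamma^\ell/\rho)$.

**Two gates.** For neighbors $r',r''$ of $r$, independence of the children gives
$$\langle E_jg^{rr'},E_jg^{rr''}\rangle=\prod_i\Big(1+\sum_{j\le a<\ell}\langle\Delta_ag^{r_ir_i'},\Delta_ag^{r_ir_i''}\rangle\Big).$$
At most two factors differ from $1$, and each has absolute value at most $C\max\{1,\gamma\}^{\ell-j}$. Subtracting the same identity for $j+1$ and using (8), we get
$$|\langle\Delta_jg^{rr'},\Delta_jg^{rr''}\rangle|\le C\zeta^{\ell-j}.$$
The bound gains a factor $\eta$ unless $r_i'=r_i''\ne r_i$ for some $i$. For given $r'$, (R1) allows at most $2sM$ such exceptions $r''$. Bounding the operator norm by the largest absolute row sum gives
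$$\Lambda_j\le C(M+v\eta)\zeta^{\ell-j}\le Cv\eta\,\zeta^{\ell-j}.$$
At the virtual node this follows directly from (8).

**Solving the recursion.** Proposition 2 and Lemma 3 now give
$$\sqrt{T_\ell}\le v^C(1+\gamma^\ell/\rho)+C\sqrt\eta\sum_{j<\ell}\zeta^{(\ell-j)/2}\sqrt{T_j}.$$
Fix $\sigma>\sqrt\zeta$, noting that $\sqrt\zeta\ge\gamma$, and put $w_\ell=1+\sigma^\ell/\rho$. Since $\zeta\ne1$, we have $\sum_{j<\ell}\zeta^{(\ell-j)/2}w_j\le Cw_\ell$. As $\eta\to0$, induction gives $\sqrt{T_\ell}\le2v^Cw_\ell$. Choose $\gamma$ and $\sigma$ so that $\sigma^2\le\beta\max\{1,\beta\}+\delta$, and apply Proposition 1. $\square$

### C.2 Frozen phrases

Let $\theta=(1+f)/2$, and let $h$ be the least integer with $\theta^hv<1$. Then $h=O(\log v)$ and $s^h\le v^C$. A *phrase* at level $j$ is a string of $s^h$ symbols of level $j$ generated by some symbol of level $j+h$. It is *frozen* if no other phrase lies at Hamming distance one from it.

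**Lemma 4.** W.o.p., for every $j\le L-h$, every symbol of level $j+h$ generates a frozen phrase.

**Proof.** Fix a level, a set $A$ of symbols and $b\in A$. We claim that w.o.p. $b$ has a rule $r$ such that each line through $r$ contains at most $\theta(|A|-1)$ other rules of symbols in $A$.

If $|A|\ge\sqrt v$, the first rule of $b$ works by Chernoff's bound. Otherwise make up to $M$ trials. In each trial, reveal a new rule of $b$, which is uniform among the uninspected tuples. Then inspect the lines through it, stopping as soon as one exceeds the limit.

At most $O(M\sqrt v)$ rules of symbols in $A$ are ever revealed. So with conditional probability $1-o(1)$, none of the earlier ones lies on the new lines. Each newly inspected tuple is a rule of a symbol in $A$ with conditional probability at most $(1+o(1))f|A|/v$. The $s$ counts are thus dominated by independent binomial variables of mean $(1+o(1))f|A|$.

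Each such variable is within the limit with probability at least $c$. This follows from Markov's inequality when $|A|$ exceeds a large constant, and from the probability of the value zero otherwise. All trials fail with probability at most $e^{-cM}$, which proves the claim.

Now build the phrase from the top down. For each node, let $A$ be the set of symbols that can stand there, with the rest of its level fixed, so that the string still parses up to level $j+h$. At the top, $A=[v]$. At each node choose the first rule provided by the claim. This multiplies $|A|-1$ by at most $\theta$ at each child.

The symbol and the set $A$ at a node depend only on rules at higher levels. So the claim applies to each of the at most $v^C$ nodes. After $h$ steps every set $A$ is a singleton, and the phrase is frozen. $\square$

### C.3 Proof of Theorem 2(a) and (c)

**Part (a).** Split the sentence into its $d/s^h$ phrases. For each, record the phrase itself if it is frozen, and a blank otherwise. A single-token move can neither enter nor leave a frozen phrase, so this record is conserved.

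Given $x_h$, the phrases are independent. Each is uniform on between $2$ and $v^{s^h}$ strings, at least one of which is frozen. Any record therefore has probability at most
$$(1-v^{-s^h})^{d/s^h}\le\exp(-d\,e^{-v^C}).$$

**Part (c).** Let $\ell\le L-h$. Fix a node of level $\ell+h$ and a frozen phrase at level $\ell$ that has positive probability below it. Let $F$ be the indicator that this phrase occurs there. Since $0\le E_{\ell+1}F\le1/m\le1/2$,
$$\|\Delta_\ell F\|^2=\mathbb EF-\|E_{\ell+1}F\|^2\ge\tfrac12\mathbb EF .$$
To leave the phrase, two of its $s^h$ symbols must change in one step, so both nodes must be ambiguous. In the notation of Appendix A.2,
$$\mathcal E(F)=\mathbb P\big(F(x)=1,\,F(x')=0\big)\le2\binom{s^h}2\alpha_\ell^2\,\mathbb EF .$$
Hence $\tau_\ell\ge v^{-C}\alpha_\ell^{-2}$. Since $\alpha_0=\rho$, the bound on $\tau_0$ follows.

Now let $\alpha'_\ell$ be the largest probability, over $b\ne b'$, that a node of level $\ell$ with symbol $b$ has a witness generated by $b'$. Then $\alpha'_0=\rho$ and $\alpha_\ell\le v\alpha'_\ell$. A witness either uses a link from $b$ to $b'$ or makes two children ambiguous. By (R2),
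$$\alpha'_{\ell+1}\le(sf+O(\eta))\alpha'_\ell+s^2v^2(\alpha'_\ell)^2 .$$
If $sf<1$ and $\rho\le v^{-3}$, induction gives $\alpha'_\ell\le\rho(sf+O(\eta))^\ell\le v^{-3}$. So $\alpha_\ell\le v\rho(sf+\delta)^\ell$, which proves the bound on $\tau_\ell$. $\square$

## Appendix D. Steering

### D.1 Proof of Theorem 3(a)

**Lemma 5.** For every $B$-additive energy, $P_H$ is generated from the top down with rule and root probabilities within a constant factor of uniform.

**Proof.** Put $Y_u=1$ at the leaves. Writing $u_1,\dots,u_s$ for the children of $u$, define
$$Z_u=\frac{e^{-H_u}Y_u}{\operatorname{avg}(e^{-H_u}Y_u)},\qquad Y_u(b)=\operatorname*{avg}_{r\in R(b)}\prod_iZ_{u_i}(r_i).$$
The $Z_u$ are the normalized partition functions of the subtrees. So under $P_H$ the root has law $Z_{\rm root}/v$, and
$$p_u(r\mid b)=\frac{\prod_iZ_{u_i}(r_i)}{m\,Y_u(b)}.$$
It suffices to prove by induction that, with $A_0=2e^{2sB}$,
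$$A_0^{-1}\le Y_u\le A_0,\qquad\operatorname{avg}|Y_u-1|\le\eta .$$

Assume this for the children. Then $Z_{u_i}/Y_{u_i}$ lies between $(1-o(1))e^{-2B}$ and $(1+o(1))e^{2B}$. By (R1), a symbol occurs in coordinate $i$ of at most $Mv^{s-2}$ rules of $b$. Therefore
$$\operatorname*{avg}_{r\in R(b)}\Big|\prod_iY_{u_i}(r_i)-1\Big|\le CM\eta=o(1).$$
These two facts give the pointwise bounds on $Y_u$.

The functions $Z_{u_i}$ are bounded and have mean one. Rescale them and apply (R4), with $\phi_0$ the indicator of $\{Y_u>1\}$ and then of its complement. This gives $\operatorname{avg}|Y_u-1|\le Cv^{-1/2}\le\eta$. $\square$

We apply Section 4 to $P_H$, with the links and pairs of Appendix B. For $j$ below the level of the gate, (3), Lemma 5 and (R2) give
$$\|E_jg^{bb'}\|^2\le\sum_{r\in R(b)}\frac{n(r,b')^2}{|\mathcal L(b,b')|^2\,p_u(r\mid b)}\,\max\|E_jg\|^2\le C\max\|E_jg\|^2,$$
where the maximum is over gates one level lower. Hence $\|E_jg\|^2\le C^{\ell-j}$ at level $\ell$.

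Since the $g_q$ are nonnegative, we may take $\Xi=2C^\ell/\rho$. The trace bound gives $\Lambda_j\le vC^{\ell-j}$. Proposition 2 and Lemma 3 yield
$$\sqrt{T_\ell}\le v^CC^\ell/\rho+\sum_{j<\ell}C^{\ell-j}\sqrt{T_j},$$
so $\sqrt{T_\ell}\le v^C(2C)^\ell/\rho$. By Proposition 1, the chain that redraws masked tokens from $P_H$ has relaxation time at most $(vd)^C$.

It remains to compare this chain with the steered one. Fix $S$ and the tokens outside it, and let $N$ be the number of valid completions. Redrawing from $P_H$ selects each completion with probability at most $e^\omega/N$. The steered chain moves to each with probability at least $e^{-\omega}/N$. Its Dirichlet form is therefore at least $e^{-2\omega}$ times as large, and its relaxation time is at most $e^{2\omega}(vd)^C$.

The steered chain is positive semidefinite. Indeed, its matrix of stationary flows is a nonnegative diagonal matrix plus
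$$U(x,x')\min\{P_H(x),P_H(x')\},$$
which is the entrywise product of two positive semidefinite matrices. Finally, $\log(1/\min P_H)\le d\log v+4Bd$, so (1) gives the mixing bound. The bounds on $\omega$ hold because $k$ tokens have at most $kL$ ancestors. $\square$

### D.2 Proof of Theorem 3(b)

Let $x\sim P$, and let $x'$ be the result of one unsteered U-turn with mask $S$. Call the $s$ leaves below a level-one node a *block*. A block is *loose* if its parent symbol in $x'$ has at least two rules that agree with the block's unmasked tokens.

The sentence $x'$ has law $P$ and is independent of $S$. Given $S$ and $x_1'$, its blocks are independent uniform rules. At least $k/s$ blocks meet $S$. By (R5), each of these is independently loose with probability at least $c$.

Given $x$, $S$ and $x_1'$, the blocks of $x'$ are independent and uniform among the consistent rules. Each loose block then differs from the corresponding block of $x$ with probability at least $1/2$. Writing $\operatorname{dist}$ for Hamming distance, we obtain
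$$\mathbb E\,e^{-\operatorname{dist}(x,x')}\le\mathbb E\Big(\frac{1+e^{-1}}2\Big)^{\#\text{loose blocks}}\le e^{-ck}.$$
So some valid sentence $x^*$ satisfies $\sum_{x'}U(x^*,x')e^{-\operatorname{dist}(x^*,x')}\le e^{-ck}$.

For $H=\operatorname{dist}(x^*,\cdot)$, this sum is the acceptance probability at $x^*$. After fewer than $e^{ck}/4$ steps, the steered chain started at $x^*$ is still there with probability greater than $3/4$. By Lemma 5, $P_H(x^*)\le C/v\le1/2$. Hence $t_{\rm mix}\ge e^{ck}/4$. $\square$
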